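# The Smoothness Barrier of Kernel Two-Sample Tests for Manifold Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest departure that a two-sample statistic with an isotropic kernel can detect on an unknown $d$-dimensional manifold. The manifold has regularity $\alpha$, where $\alpha=2$ covers manifolds of bounded reach and volume. The contrast $(p-q)/(p+q)$ is $\beta$-Hölder in the ambient coordinates. We show that the minimax rate for the squared divergence is $n^{-4\beta/(4\beta+d)}$, whereas the best rate of isotropic kernels has $\beta$ replaced by $\min\{\beta,\max(\alpha,d/4)\}$. The barrier applies to every square-integrable kernel profile, positive semi-definite or not, even one chosen with knowledge of both distributions. It already occurs for affine densities. We then remove it with a kernel built from the pooled sample. At every pooled distribution whose support has covering dimension at most $4\beta$, this test matches, up to logarithms, the best test that is given that distribution. We obtain a formula for this local rate and show that the bound $4\beta$ is sharp.

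## 1 Introduction

Given independent samples in $\mathbb R^m$,

$$x_1,\dots,x_n\sim P,\qquad y_1,\dots,y_n\sim Q,$$

a two-sample test decides whether $P=Q$. For high-dimensional data, a standard statistic is the kernel Maximum Mean Discrepancy (MMD) [2]. Its kernel is usually *isotropic*, meaning a function of $\|x-y\|$. Gaussian, Laplace and Matérn kernels, the energy distance and the $\epsilon$-graph are all of this form.

Cheng and Xie [1] showed that such statistics benefit from low-dimensional structure. For $\beta$-Hölder densities on a $d$-dimensional manifold, with $\beta\le2$, they detect a squared $L^2$-divergence of order $n^{-2\beta/(4\beta+d)}$. Their kernels need not be positive semi-definite (PSD). They conjectured that the optimal rate is

$$r_n(\beta):=n^{-4\beta/(4\beta+d)}.$$

They also observed that their bound stops improving at $\beta=2$, and they proposed more general kernels and more complicated supports as directions for study.

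In regression there is no such saturation. Gaussian kernel methods exploit ambient smoothness of every order on any set of small box dimension [8], and so do neural networks [9]. This contrast leads to two questions.

**Question 1.** *Can some isotropic kernel, with some bandwidth, use all the available smoothness on an unknown manifold?*

**Question 2.** *Can a test that does not know the geometry of the data be as powerful as one that does?*

We answer Question 1 by identifying the critical smoothness

$$s_*:=\max\{\alpha,\ d/4\},$$

where $\alpha>1$ is the regularity of the manifold.

| Smoothness | Minimax rate | Best isotropic rate | An optimal test uses |
|---|---|---|---|
| $\beta\le\alpha$ | $r_n(\beta)$ | $r_n(\beta)$ | one small bandwidth |
| $\alpha<\beta<d/4$ | $r_n(\beta)$ | $r_n(\beta)$ | a weighted sum over bandwidths |
| $\beta>s_*$ | $r_n(\beta)$ | $r_n(s_*)$ | a kernel built from the data |

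At $\beta=d/4>\alpha$, the second row holds up to a logarithm.

For $\alpha=2$ and $d\le8$, saturation at $\beta=2$ is therefore a property of the statistic itself in this model. The loss can be nearly quadratic in the sample size. When $d=8$ and $\beta>2$, isotropic kernels need order $\Delta^{-2}$ observations to detect a squared divergence $\Delta$, although order $\Delta^{-1-2/\beta}$ suffice. Below $d/4$, on the other hand, isotropic kernels are optimal without any smoothness of the support.

For Question 2, we express the optimal rate at an arbitrary pooled distribution through the eigenvalues of its local moment matrices. One test attains this rate, up to logarithms, whenever the support has covering dimension at most $4\beta$. The support need not be a manifold, and no density bound is required. Above dimension $4\beta$, no test has this property.

The closest earlier results are the following. In Euclidean space, a shrinking bandwidth makes MMD minimax optimal at every smoothness [3], and aggregation over bandwidths makes it adaptive [4]. Arias-Castro, Pelletier and Saligrama [5] obtain $r_n(\beta)$ with a histogram test on surfaces at least as smooth as the densities. The first row of the table is the kernel counterpart of that result. They also remark, without proof, that ambient smoothness would allow any support of box dimension $d$. Theorem 3.2 shows that the analogue for isotropic kernels is false when $\beta>\max(1,d/4)$. Other tests with guarantees in the intrinsic dimension appear in [6, 7], and anisotropic kernels are proposed in [13].

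For a *fixed* kernel, MMD is known to be suboptimal, and spectral regularization repairs it on classes defined by that kernel [10, 11]. Regularization and shrinking bandwidths are compared in [12]. Our lower bound differs in allowing the entire profile to depend on $n$, $P$ and $Q$. Local minimax rates are known for Lipschitz goodness-of-fit testing [14] and for discrete closeness testing [15].

We borrow Ingster's random-sign priors [16], Matérn's hard-core process [21], and the heavy and light atoms of [18, 19]. Weighted multiscale statistics and the threshold $d/4$ also occur in testing under adversarial losses [17].

Section 2 sets up the problem. Section 3 treats isotropic kernels, and Section 4 constructs the new test. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Contrast and data geometry

All distributions are supported in $[-1,1]^m$. Define the pooled distribution $\mu$, the contrast $f$ and the squared divergence $\Delta$ by

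$$\mu=\frac{P+Q}2,\qquad dP=(1+f)\,d\mu,\qquad dQ=(1-f)\,d\mu,\qquad \Delta=\int f^2\,d\mu .$$

For densities $p,q$ on a manifold, $f=(p-q)/(p+q)$. If $p+q$ is bounded above and below, then $\Delta$ is comparable to the divergence $\int(p-q)^2dV$ of [1].

The $\mathcal H^\beta$ norm bounds the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constant of the $k$th derivative, all in operator norm. Fix $A\ge1$ and $d\ge1$.

**Assumption 2.1 (Smooth contrast).** The contrast agrees $\mu$-almost everywhere with a function $F$ satisfying $\|F\|_{\mathcal H^\beta(\mathbb R^m)}\le A$.

This says that the probability that a point came from the first sample is smooth in the observed coordinates, as in [6]. It holds when $p$ and $q$ are restrictions of $\mathcal H^\beta$ functions and $p+q$ is bounded below.

**Assumption 2.2 (Data geometry).** Each result specifies which of the following conditions it uses.

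- **(M)** The measure $\mu$ has a density between $1/A$ and $A$ on a compact $d$-dimensional submanifold $\mathcal M$, possibly with boundary. There are at most $A$ charts $\phi:U\to\mathcal M$, with $U$ the unit ball or cube of $\mathbb R^d$, such that $\|\phi\|_{\mathcal H^\alpha}\le A$ and $\|\phi(u)-\phi(u')\|\ge\|u-u'\|/A$. Any two points of $\mathcal M$ within distance $1/A$ lie in a common chart.
- **(R)** For $x\in\operatorname{supp}\mu$ and $0<r\le1$, we have $r^d/A\le\mu(B(x,r))\le Ar^d$.
- **(C)** For every $j\ge0$, the support of $\mu$ meets at most $A2^{jd}$ dyadic cubes of side $2^{-j}$.

Up to a change in $A$, (M) implies (R), and (R) implies (C). For closed manifolds with reach bounded below and volume bounded above, graphs over tangent planes provide charts with $\alpha=2$ [20].

### 2.2 Kernel statistic, test level and power

For a symmetric kernel $K$, we use the unbiased MMD statistic [2],

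$$\widehat T_K=\frac1{n(n-1)}\sum_{i\ne j}\big[K(x_i,x_j)+K(y_i,y_j)-K(x_i,y_j)-K(y_i,x_j)\big].$$

The kernel is isotropic if $K(x,y)=h(\|x-y\|)$ for a real Borel function $h$. Any bandwidth is absorbed into $h$.

We also write $K$ for the integral operator on $L^2(\mu)$, and $\|K\|$ for the $L^2(\mu\otimes\mu)$ norm. The statistic is unchanged when $K$ is replaced by

$$\widetilde K(x,y)=K(x,y)-K1(x)-K1(y)+\langle1,K1\rangle .$$

Its variance under $P=Q=\mu$ is

$$\sigma_K^2=\frac{8\|\widetilde K\|^2}{n(n-1)}.$$

Fix $\delta\in(0,1/4]$. A test *detects at rate* $a_n$ over a class if, for $n\ge C$, it has level $\delta$ over the class and power at least $1-\delta$ whenever $\Delta\ge Ca_n$.

### 2.3 Notations

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $A,d,m,\alpha,\beta,\delta$ and on the polynomial degree $\ell$ of Section 4. They do not depend on $n$ or on the distributions. We write $a\wedge b=\min\{a,b\}$.

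## 3 Theoretical limits of isotropic kernel tests

### 3.1 Attainable rates

**Theorem 3.1 (Power of isotropic kernels).** *Suppose Assumption 2.1 holds.*

*(i) Under (M), let $s=\beta\wedge\alpha$ and $\gamma=n^{-2/(4s+d)}$. The kernel $\mathbf 1\{\|x-y\|\le\gamma\}$ detects at rate $r_n(s)$.*

*(ii) Under (R), let $2^J\asymp n^{2/(4\beta+d)}$. The kernel*

$$K(x,y)=\sum_{j=0}^J2^{j(3d/4-\beta)}\exp(-2^j\|x-y\|)$$

*detects at rate $r_n(\beta\wedge d/4)$, with an extra factor $\log n$ if $\beta=d/4$.*

Part (i) uses only the smoothness of $f$ in charts. It therefore gives the rate conjectured in [1] when the pooled density is bounded below. Part (ii) also applies to fractal supports. Its rate stops improving at $r_n(d/4)=n^{-1/2}$.

### 3.2 The barrier

The next theorem shows that no other profile improves on the better of these two exponents.

**Theorem 3.2 (Barrier for all isotropic kernels).** *Let $\alpha>1$ and $m>d$. For every sufficiently small $\varepsilon>0$ there is a $C^\infty$ manifold with boundary $\mathcal M\subset\mathbb R^{d+1}\subset\mathbb R^m$ with the following properties.*

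*Its uniform distribution $\mu$ satisfies (M) with $A=A(d,\alpha)$. The measures*

$$dP=(1+x^{(d+1)})\,d\mu,\qquad dQ=(1-x^{(d+1)})\,d\mu,$$

*where $x^{(d+1)}$ is the $(d+1)$st coordinate, are probability measures with $\Delta\asymp\varepsilon^2$.*

*For every $n\ge2$, samples from $(P,Q)$ can be coupled with samples from $(\mu,\mu)$ so that, for every isotropic $K\in L^2(\mu\otimes\mu)$,*

$$\mathbb E\big(\widehat T_K-\widehat T^0_K\big)^2\le C(\varepsilon+\kappa+\kappa^2)\,\sigma_K^2,\qquad \kappa:=n\Delta^{1+d/(4s_*)}. \tag{1}$$

*Here $\widehat T^0_K$ is computed from the null samples, and $C$ depends only on $d$ and $\alpha$.*

The manifold is a flat disc carrying random bumps of width $b$ and height $\varepsilon\asymp b^\alpha$. A pairwise distance carries information about the labels in two ways. Two points may lie on the same bump, which gives a signal-to-noise ratio of $n\varepsilon^2b^{d/2}$. For distant points, the heights alter the distance only at second order, which gives $n\varepsilon^4$. These two effects produce the thresholds $\alpha$ and $d/4$. The proof shows that no profile extracts more.

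### 3.3 Rate-for-detection

**Corollary 3.3.** *Let $\alpha>1$ and $m>d$, and let $A$ be sufficiently large. Consider the pairs satisfying Assumption 2.1 and (M).*

*(i) The minimax detection rate over all tests is $r_n(\beta)$.*

*(ii) An isotropic kernel detects at rate $r_n(\beta\wedge s_*)$, with an extra factor $\log n$ if $\beta=d/4>\alpha$.*

*(iii) If $0<\Delta_n=o(r_n(s_*))$, the class contains alternatives with $\Delta\ge\Delta_n$ for which*

$$\mathbb P\big(\widehat T_{K_n}>t_n+u\sigma_{K_n}\big)\le\mathbb P\big(\widehat T^0_{K_n}>t_n\big)+o(1)$$

*for all square-integrable isotropic kernels $K_n$, all thresholds $t_n$ and every fixed $u>0$. The same holds for $|\widehat T_{K_n}|$. The standardized statistics have the same limit laws under these alternatives as under the null.*

In particular, when the null limit is continuous and the threshold is calibrated to it, the power tends to the level.

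**Remark 3.1 (Bandwidth selection).** The coupling does not depend on $K$. For $L$ kernels, the largest squared standardized discrepancy therefore has mean at most $CL(\varepsilon+\kappa+\kappa^2)$. Maximizing over $n^{o(1)}$ bandwidths or profiles does not change the exponent.

**Remark 3.2 (Closed manifolds).** The disc can be placed inside a fixed closed hypersurface, with the contrast cut off so that it vanishes elsewhere. Bound (1) then remains valid whenever $\widetilde K$ is PSD, which includes all the usual MMD and energy kernels. See the end of Appendix A.2.

## 4 Extensions to data-dependent kernels and general supports

### 4.1 A kernel built from the pooled sample

Draw independent fair signs $\eta_i$. Set $Z_i=x_i$ if $\eta_i=1$, and $Z_i=y_i$ otherwise. The pairs $(Z_i,\eta_i)$ are i.i.d., with $Z_i\sim\mu$ and $\mathbb E[\eta_i\mid Z_i]=f(Z_i)$.

Fix an integer $\ell\ge\beta-1$ and put $J=\lceil2\log_2n\rceil$. Let $\mathcal V_j$ consist of the functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. We identify functions with their vectors of values at the sample.

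The natural statistic is the squared projection of $\eta$ onto a space that approximates $f$. Its diagonal terms carry no information, since $\eta_i^2=1$. Removing them, however, can erase the signal at points of high leverage. We recover that signal by fitting those points again at a coarser scale.

Given a subspace $\mathcal V\subset\mathbb R^n$ depending only on $Z$, proceed as follows.

1. Set $S_0=\{1,\dots,n\}$, and let $\Pi_0$ be the orthogonal projection onto $\mathcal V$.
2. Given $\Pi_t$, set $S_{t+1}=\{i\in S_t:(\Pi_t)_{ii}>1/2\}$. Stop if this set is empty.
3. For $t\ge1$, let $\Pi_t$ project onto the restriction of $\mathcal V_j$ to $S_t$, padded with zeros. Here $j\le J$ is the largest level at which this restriction has dimension at most $|S_t|/4$. If there is no such level, set $\Pi_t=0$.

The resulting kernel matrix is

$$W(\mathcal V)=\sum_t(\Pi_t-\operatorname{diag}\Pi_t).$$

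Given a list of $L$ subspaces, reject if at least one of their matrices satisfies

$$\eta^\top W\eta>\sqrt{2L/\delta}\,\|W\|_F. \tag{2}$$

Under any null, $\mathbb E[(\eta^\top W\eta)^2\mid Z]=2\|W\|_F^2$. The test therefore has level $\delta$ with no geometric assumption.

**Theorem 4.1 (Removing the barrier).** *Suppose Assumption 2.1 and (C) hold, with $d\le4\beta$. The test (2) with the single space $\mathcal V_j$, where $2^j\asymp n^{2/(4\beta+d)}$, detects at rate $r_n(\beta)$.*

### 4.2 Optimality at every pooled distribution

Our benchmark is a test that is given $\mu$, $\beta$ and $A$. Let $\Delta_n^*(\mu)$ be the infimum of all $r>0$ for which some test has

- level $\delta$ under the single null $P=Q=\mu$, and
- power at least $1-\delta$ against every pair with pooled distribution $\mu$ that satisfies Assumption 2.1 and $\Delta\ge r$.

For a dyadic cube $I$ with side $2^{-j}$ and center $c_I$, let $\Phi_I(x)$ be the vector of monomials of degree at most $\ell$ in $2^j(x-c_I)$. Define the local moment matrix

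$$G_I(\mu)=\int_I\Phi_I\Phi_I^\top\,d\mu .$$

List the eigenvalues of all level-$j$ matrices as $\lambda_{j,1}(\mu)\ge\lambda_{j,2}(\mu)\ge\cdots$, padded with zeros. Set

$$\rho_n(\mu)=\frac1n+\sup_{j\ge0,\ N\ge1}\min\Big\{2^{-2j\beta}N\lambda_{j,N}(\mu),\ \frac{\sqrt N}n\Big\}. \tag{3}$$

At each level $j\le J$, keep the $R$ largest eigenvalues. Let $\mathcal U_R(\mu)$ be the span of the corresponding functions $\mathbf 1_I\langle e,\Phi_I\rangle$, where $e$ is an eigenvector of $G_I(\mu)$.

The *adaptive test* is (2) with the spaces $\mathcal U_R(\widehat\mu)$ for $R=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, where $\widehat\mu$ is the empirical measure of $Z$. Its only inputs besides the data are $\ell$ and $\delta$.

**Theorem 4.2 (Local rate).**

*(i) For every probability measure $\mu$ on $[-1,1]^m$ and every $\beta\in(0,\ell+1]$,*

$$c\,\rho_n(\mu)\le\Delta_n^*(\mu)+1/n\le C\rho_n(\mu)\log^3n .$$

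*(ii) Suppose Assumption 2.1 and (C) hold, with $d\le4\beta$. The adaptive test has power at least $1-\delta$ whenever*

$$\Delta\ge C\big(\Delta_n^*(\mu)+1/n\big)\log^3n .$$

When $m\le4\beta$, part (ii) covers every pooled distribution.

**Example 1 (Several intrinsic dimensions).** Let $\mu=\sum_k\pi_k\mu_k$ have a bounded number of components, where $\mu_k$ satisfies (R) with dimension $d_k$ and $n\pi_k\ge1$. The supports may intersect arbitrarily. Then

$$\rho_n(\mu)\asymp\max_k\ \pi_k(n\pi_k)^{-4\beta/(4\beta+d_k)}. \tag{4}$$

Thus a rare high-dimensional component need not determine the rate.

The dimension condition in part (ii) cannot be dropped.

**Proposition 4.3.** *Let $d$ be an integer with $4\beta<d\le m$. For large $n$, no test has both level $\delta$ for all nulls on $[0,1]^d\times\{0\}$ and power $1-\delta$ against all pairs on that cube satisfying Assumption 2.1 and $\Delta\ge cn^{-3\beta/(2\beta+d)}$.*

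*In contrast, $\Delta_n^*(\mu)\lesssim r_n(\beta)\log^3n$ for every $\mu$ on the cube, which is polynomially smaller.*

## 5 Discussion

Up to smoothness $s_*$, an isotropic kernel attains the minimax exponent. Beyond $s_*$, neither bandwidth selection nor indefinite profiles attain it, while a kernel adapted to the pooled sample does.

The barrier concerns guarantees that are uniform over manifolds of a given regularity, with smoothness measured in the ambient space. On one fixed $C^\infty$ manifold, Theorem 3.1(i) applies with every $\alpha$, at the cost of constants that depend on higher derivatives. Bound (1) is also expressed in units of the null standard deviation. It says nothing about decision rules that use a much finer scale of the statistic.

The constants in Theorems 3.1(i) and 3.2 do not depend on $m$. The others do, and we have not optimized that dependence. The necessary logarithmic factors in Theorem 4.2 remain open, and the new test has not been evaluated numerically.

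## Appendix A Proofs

### A.1 Proofs in Section 3.1

**Lemma A.1.** *Suppose $\|K\|\le B$. For suitable constants, rejecting when $\widehat T_K>C_1B/n$ has level $\delta$. It has power at least $1-\delta$ if*

$$\langle f,Kf\rangle\ge C_2\big(B/n+\|Kf\|/\sqrt n\big).$$

*For PSD kernels, $\langle f,Kf\rangle\ge C_3B/n$ suffices.*

*Proof.* A U-statistic of order two with kernel $H$ has variance at most

$$\frac4n\operatorname{Var}\big(\mathbb E[H\mid\text{first argument}]\big)+\frac2{n(n-1)}\mathbb EH^2. \tag{5}$$

View $\widehat T_K$ as a U-statistic in the pairs $(x_i,y_i)$. The conditional mean is $2(Kf(x)-Kf(y))$, and the mean is $4\langle f,Kf\rangle$. Since $P,Q\le2\mu$, the variance is at most $C(\|Kf\|^2/n+B^2/n^2)$. Apply Chebyshev's inequality. In the PSD case, use $\|Kf\|^2\le B\langle f,Kf\rangle$. ∎

**Proof of Theorem 3.1(i).** By symmetry,

$$\langle f,Kf\rangle=\int f(x)^2\mu(B(x,\gamma))\,d\mu(x)-\frac12\iint_{\|x-y\|\le\gamma}(f(x)-f(y))^2\,d\mu\,d\mu .$$

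The first term is at least $c\gamma^d\Delta$. For $\gamma\le1/A$, the double integral is at most a constant times the sum over charts of

$$\iint_{U^2\cap\{\|u-u'\|\le A\gamma\}}(g(u)-g(u'))^2\,du\,du',\qquad g=F\circ\phi . \tag{6}$$

Here $\|g\|_{\mathcal H^s}\le C$ and $\|g\|_{L^2(U)}^2\le C\Delta$. If $s\le1$, then (6) is at most $C\gamma^{d+2s}$.

If $s>1$, convexity of $U$ bounds (6) by $C\gamma^{d+2}\|\nabla g\|_{L^2(U)}^2$. For $r\le1$, the set $U\cap B(u,r)$ contains a ball of radius $cr$. Equivalence of norms, applied to the Taylor polynomial of $g$ at $u$, gives

$$\|\nabla g(u)\|^2\lesssim r^{-d-2}\int_{U\cap B(u,r)}g^2+r^{2s-2}.$$

Hence $\|\nabla g\|_{L^2(U)}^2\lesssim r^{-2}\Delta+r^{2s-2}$. Take $r$ to be a sufficiently large multiple of $\gamma$.

In both cases, $\langle f,Kf\rangle\ge\gamma^d(c\Delta-C\gamma^{2s})$. Also $\|K\|\lesssim\gamma^{d/2}$, and Schur's test gives $\|Kf\|\lesssim\gamma^d\Delta^{1/2}$. Lemma A.1 applies once $\Delta\ge C(\gamma^{2s}+\gamma^{-d/2}/n)$, and this bound is of order $r_n(s)$. ∎

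**Proof of Theorem 3.1(ii).** Choose $\varphi\in C_c^\infty(\mathbb R^m)$ with integral one and vanishing moments of every positive order below $\beta$. Put $\varphi_j=2^{jm}\varphi(2^j\cdot)$, and define

$$F_0=F*\varphi_0,\qquad F_j=F*(\varphi_j-\varphi_{j-1}).$$

Taylor's theorem gives

$$\Big\|F-\sum_{j\le J}F_j\Big\|_\infty\lesssim2^{-J\beta},\qquad \|\partial^\nu F_j\|_\infty\lesssim2^{j(|\nu|-\beta)}\quad(|\nu|\le m).$$

Multiply $F_j$ by a smooth cutoff at scale $2^{-j}$ that equals one on $\operatorname{supp}\mu$. The product $\bar F_j$ obeys the same derivative bounds. By (C), its support can be taken to have volume $O(2^{j(d-m)})$.

Let $k_j(x,y)=e^{-2^j\|x-y\|}$. The Fourier transform of $e^{-\|x\|}$ is proportional to $(1+\|\omega\|^2)^{-(m+1)/2}$. The reproducing kernel norm therefore satisfies

$$\|\bar F_j\|_{k_j}^2\lesssim2^{jm}\sum_{|\nu|\le m}2^{-2j|\nu|}\|\partial^\nu\bar F_j\|_{L^2(\mathbb R^m)}^2\lesssim2^{j(d-2\beta)}.$$

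The reproducing property gives $|\int F_jf\,d\mu|\le\|\bar F_j\|_{k_j}\langle f,k_jf\rangle^{1/2}$.

Put $D=\sum_{j\le J}2^{j(d/4-\beta)}$. By Cauchy–Schwarz over $j$,

$$\Delta=\int Ff\,d\mu\lesssim D^{1/2}\langle f,Kf\rangle^{1/2}+2^{-J\beta}\Delta^{1/2}.$$

Thus $\langle f,Kf\rangle\gtrsim\Delta^2/D$ when $\Delta\ge C2^{-2J\beta}$.

Condition (R) gives $\|k_j\|\lesssim2^{-jd/2}$, so $\|K\|\lesssim D$. Since $K$ is PSD, Lemma A.1 applies once

$$\Delta\ge C\big(2^{-2J\beta}+D/\sqrt n\big).$$

Finally, $D$ is of order $2^{J(d/4-\beta)}$, $J$ or $1$, according as $\beta$ is below, equal to or above $d/4$. This gives the stated rates. ∎

### A.2 Proofs in Sections 3.2 and 3.3

**Proof of Theorem 3.2.** Define $b$ by $\varepsilon=b^\alpha/4$, and assume $b\le1/40$. Set

$$\vartheta=\varepsilon^2(b^{d/2}+\varepsilon^2).$$

*Step 1: a random manifold.* Fix a nonzero odd smooth function $\psi$, supported in the open unit ball of $\mathbb R^d$, with $|\psi|\le1$ and $\|\nabla\psi\|\le1$. Fix a nonzero Lipschitz function $\chi:\mathbb R^d\to[0,1]$ supported in $B(0,1/40)$.

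Take a Poisson process of intensity $b^{-d}$. Mark each point $a$ with an independent fair sign $\xi_a$ and an independent uniform variable on $[0,1]$. Keep $a$ if no other Poisson point lies within $2b$ and its uniform mark is below $\chi(a)$. The kept points have intensity $\pi_0b^{-d}\chi$, where $\pi_0=\exp(-\operatorname{Vol}B(0,2))$. Define

$$g(u)=\varepsilon\sum_{a\text{ kept}}\xi_a\psi\Big(\frac{u-a}b\Big),\qquad \mathcal M=\{(u,g(u)):\|u\|\le1\}.$$

The bumps have disjoint supports inside $B(0,1/20)$. Thus $|g|\le\varepsilon$, $\|\nabla g\|\le1/4$ and $\|g\|_{\mathcal H^\alpha}\le C$, so (M) holds with one chart.

Put $w=g\sqrt{1+\|\nabla g\|^2}$. Oddness of $\psi$ gives $\int w=0$, so $P$ and $Q$ are probability measures.

The number of bumps is always at most $Cb^{-d}$, and its mean is at least $cb^{-d}$. Hence $\Delta\asymp\varepsilon^2$ with probability bounded below.

*Step 2: distance coordinates.* For $\|u\|\le1$ and a unit vector $\omega$, let

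$$R(t)=\sqrt{t^2+(g(u+t\omega)-g(u))^2}.$$

Then $R'(t)\ge1/2$ and $t\le R(t)\le t+2\varepsilon$. For $z=r\omega$, let $t=R^{-1}(r)$ and set

$$X(u,z)=\frac{w(u+t\omega)\,(t/r)^{d-1}}{R'(t)}.$$

With $x=(u,g(u))$, polar coordinates give

$$\int_{\mathcal M}h(\|x-y\|)f(y)\,dV(y)=\int_{\mathcal B}h(\|z\|)X(u,z)\,dz,\qquad \mathcal B:=B(0,1.1)\subset\mathbb R^d. \tag{7}$$

We have $|X|\lesssim\varepsilon$. Moreover, $X(u,z)$ is determined by the marked process in $B(u,4b)\cup B(u+z,4b)$.

Let $\mathcal F_u$ be generated by the marked process in $B(u,4b)$. We claim that

$$\big|\mathbb E[X(u,z)\mid\mathcal F_u]\big|\lesssim\frac{\varepsilon^3}{\|z\|^2}\qquad(z\in\mathcal B,\ \|z\|>10b). \tag{8}$$

To prove this, write $\bar\psi=\psi\sqrt{1+(\varepsilon/b)^2\|\nabla\psi\|^2}$. At most one bump covers any point $u'$. The intensity of the kept points therefore gives, for bounded $\Psi$,

$$\mathbb E[w(u')\Psi(g(u'))]=\pi_0\varepsilon\int\chi(u'-by)\,\bar\psi(y)\,\mathbb E_\xi[\xi\Psi(\xi\varepsilon\psi(y))]\,dy, \tag{9}$$

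where $\xi$ is a fair sign. For a continuous function $\zeta$ with compact support in $(10b,\infty)$,

$$\int\zeta(r)X(u,r\omega)r^{d-1}dr=\int\zeta(R(t))\,w(u+t\omega)\,t^{d-1}dt .$$

Only $t>9b$ contributes on the right. For such $t$, the pair $(g,w)(u+t\omega)$ is independent of $\mathcal F_u$. Take conditional expectations, apply (9), and change variables from $t$ back to $r$. Since $\zeta$ is arbitrary,

$$\mathbb E[X(u,r\omega)\mid\mathcal F_u]=\pi_0\varepsilon\int\bar\psi(y)\,\mathbb E_\xi\Big[\xi\,\chi(u+t_\xi\omega-by)\Big(\frac{t_\xi}r\Big)^{d-2}\Big]dy,$$

where $t_\xi=\sqrt{r^2-(\xi\varepsilon\psi(y)-g(u))^2}$.

Replacing $t_\xi$ by $r$ makes the inner expectation vanish. Since $|t_\xi-r|\le4\varepsilon^2/r$ and $\chi$ is Lipschitz, the replacement changes it by $O(\varepsilon^2/r^2)$. This proves (8).

*Step 3: one manifold for all profiles.* Define

$$\Gamma_1(z)=\int_{\|u\|\le1}w(u)X(u,z)\,du,\qquad \Gamma_2(z,z')=\int_{\|u\|\le1}X(u,z)X(u,z')\,du .$$

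Both integrands are $O(\varepsilon^2)$. Their values at $u$ and $u'$ are independent unless $u'-u$ lies in one of a bounded number of balls of radius $8b$. Hence both functions have pointwise variance $O(\varepsilon^4b^d)$.

For $\|z\|>10b$, bound (8) gives $|\mathbb E\Gamma_1(z)|\lesssim\varepsilon^4\|z\|^{-2}$.

If $\|z\|$, $\|z'\|$ and $\|z-z'\|$ all exceed $10b$, the two factors in $\Gamma_2$ are conditionally independent given $\mathcal F_u$. Then $|\mathbb E\Gamma_2(z,z')|\lesssim\varepsilon^6\|z\|^{-2}\|z'\|^{-2}$.

In each case the excluded set has measure $O(b^d)$. Put $\Lambda=\varepsilon^4\int_b^2r^{d-5}dr$. We obtain

$$\mathbb E\|\Gamma_1\|_{L^2(\mathcal B)}^2+\mathbb E\|\Gamma_2\|_{L^2(\mathcal B^2)}^2\lesssim\varepsilon^4(b^d+\Lambda+\Lambda^2).$$

If $d\ge5$, then $\Lambda\lesssim\varepsilon^4$. If $d\le4$, then $\Lambda\lesssim b^{d+4(\alpha-1)}\log(1/b)\lesssim b^d$. The right side above is thus $O(\vartheta^2)$.

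By Markov's inequality and Step 1, some realization satisfies both $\Delta\asymp\varepsilon^2$ and $\|\Gamma_1\|+\|\Gamma_2\|\lesssim\vartheta$. Fix it, and write $\|h\|_{\mathcal B}^2=\int_{\mathcal B}h(\|z\|)^2dz$. By (7) and Cauchy–Schwarz, every profile satisfies

$$|\langle f,Kf\rangle|\lesssim|\langle h,\Gamma_1\rangle|\lesssim\vartheta\|h\|_{\mathcal B},\qquad \|Kf\|^2\lesssim\langle h\otimes h,\Gamma_2\rangle\lesssim\vartheta\|h\|_{\mathcal B}^2. \tag{10}$$

*Step 4: comparison with the null variance.* The annulus $0.05<\|u\|\le1$ is a flat part of $\mathcal M$. If $u$, $u+z$, $u+z'$ and $v=u+z+z'$ all lie in it, then

$$\widetilde K(u,u+z)-\widetilde K(u,u+z')-\widetilde K(v,u+z)+\widetilde K(v,u+z')=2h(\|z\|)-2h(\|z'\|).$$

For $z\in\mathcal B\setminus\{0\}$ and $\|z'\|\le0.05$, the admissible points $u$ include a ball of radius $0.05$. Its center can be taken as $0.2z/\|z\|$ if $\|z\|\le0.5$, and as $-z/2$ otherwise.

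Square the identity and integrate over $u,z,z'$. After a linear change of variables, each term on the left contributes at most $C\|\widetilde K\|^2$. Fixing a suitable $z'$, we find a constant $h_0$ such that

$$\|h-h_0\|_{\mathcal B}\lesssim\|\widetilde K\|.$$

Subtracting $h_0$ does not change $Kf$, because $\int f\,d\mu=0$. So (10) yields

$$|\langle f,Kf\rangle|\lesssim\vartheta\|\widetilde K\|,\qquad \|Kf\|^2\lesssim\vartheta\|\widetilde K\|^2. \tag{11}$$

*Step 5: coupling.* Couple each observation maximally with a draw from $\mu$, independently across observations. Since $|f|\le\varepsilon$, the conditional probability of a mismatch, given either member of a coupled pair, is at most $\varepsilon$.

For two independent coupled pairs $(x,x_0)$ and $(x',x_0')$, it follows that

$$\mathbb E\big(\widetilde K(x,x')-\widetilde K(x_0,x_0')\big)^2\lesssim\varepsilon\|\widetilde K\|^2.$$

The difference $\widehat T_K-\widehat T_K^0$ is a U-statistic in the coupled observations. Its kernel has second moment $O(\varepsilon\|\widetilde K\|^2)$ and conditional mean $2(Kf(x)-Kf(y))$. By (5) and (11),

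$$\mathbb E(\widehat T_K-\widehat T_K^0)^2\lesssim\Big(\vartheta^2+\frac\vartheta n+\frac\varepsilon{n^2}\Big)\|\widetilde K\|^2.$$

Finally, $\vartheta\asymp\Delta^{1+d/(4\alpha)}+\Delta^2\asymp\kappa/n$, which proves (1). ∎

For Remark 3.2, the first bound in (11) involves only points of the disc and is unchanged. Step 5 can use $\widetilde Kf$ in place of $Kf$, since they differ by a constant. If $\widetilde K$ is PSD, the required second bound follows from $\|\widetilde Kf\|^2\le\|\widetilde K\|\langle f,Kf\rangle$.

**Proof of Corollary 3.3.** The upper bound in (i) follows from Theorem 3.1(ii) when $\beta<d/4$, and from Theorem 4.1 otherwise. The lower bound follows from Theorem 4.2(i) and (4), applied to a flat disc. Part (ii) is the better of the two bounds in Theorem 3.1.

For (iii), apply Theorem 3.2 with $\varepsilon=C\sqrt{\Delta_n}$, so that $\varepsilon,\kappa\to0$. A smooth truncation of $x^{(d+1)}$ verifies Assumption 2.1 for every $\beta$. The claims follow from (1) and Markov's inequality. ∎

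### A.3 Proofs in Section 4.1

Write $\mathbf f=(f(Z_i))_{i\le n}$.

**Lemma A.2.** *Suppose Assumption 2.1 and (C) hold, with $d\le4\beta$. Suppose one of the $L$ subspaces, $\mathcal V$, has dimension at most $N$, where $N\ge1$. Then the test (2) has power at least $1-\delta$ if*

$$n\Delta\ge C\Big(\sqrt{LN}+\mathbb E\operatorname{dist}^2(\mathbf f,\mathcal V)\Big).$$

*Proof.* The trace of a projection is its rank. Hence $|S_1|\le2N$, and $|S_{t+1}|\le|S_t|/2$ for $t\ge1$. Each summand of $W$ has operator norm at most one and Frobenius norm at most $\sqrt{\operatorname{rank}\Pi_t}$. Therefore

$$\|W\|_F\lesssim\sqrt N,\qquad \|W\|_{\rm op}\lesssim\log(2N).$$

Let $e_t=\|\mathbf f\mathbf 1_{S_t}-\Pi_t\mathbf f\|$. Then

$$\mathbf f^\top(\Pi_t-\operatorname{diag}\Pi_t)\mathbf f=\sum_{i\in S_t}(1-(\Pi_t)_{ii})\mathbf f_i^2-e_t^2\ge\frac12\sum_{i\in S_t\setminus S_{t+1}}\mathbf f_i^2-e_t^2.$$

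We claim that $e_t^2\lesssim|S_t|^{1/2}$ for $t\ge1$. There are three cases.

- If the selected level is $j<J$, maximality and (C) give $2^{jd}\gtrsim|S_t|$. Taylor approximation then gives $e_t^2\lesssim|S_t|2^{-2j\beta}\lesssim|S_t|^{1-2\beta/d}\le|S_t|^{1/2}$.
- If $j=J$, then $e_t^2\lesssim n2^{-2J\beta}\le1$, because $\beta\ge1/4$.
- If no level is admissible, then $|S_t|\le C$ and $e_t^2\le|S_t|$.

The sets $S_t\setminus S_{t+1}$ partition the sample. Summing over $t$ gives

$$\mathbb E[\eta^\top W\eta\mid Z]=\mathbf f^\top W\mathbf f\ge\tfrac12\|\mathbf f\|^2-\operatorname{dist}^2(\mathbf f,\mathcal V)-C\sqrt N. \tag{12}$$

Since $|f|\le1$, we have $\|\mathbf f\|^2\ge n\Delta/2$ except with probability $4/(n\Delta)$. Markov's inequality controls the distance in (12). Under the stated condition, with probability at least $1-\delta/2$, the conditional mean therefore exceeds both $\|\mathbf f\|^2/4$ and twice the threshold.

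The labels are conditionally independent and $W$ has zero diagonal. The conditional variance is thus at most $4\|W\mathbf f\|^2+2\|W\|_F^2$. On the event above, Chebyshev's inequality bounds the probability of acceptance by

$$C\Big(\frac{\log^2(2N)}{n\Delta}+\frac N{(n\Delta)^2}\Big)\le\frac\delta2,$$

where we used $\log^2(2N)\lesssim\sqrt N$. ∎

**Proof of Theorem 4.1.** Apply Lemma A.2 with $L=1$, $N\asymp2^{jd}$ and $\operatorname{dist}^2(\mathbf f,\mathcal V_j)\lesssim n2^{-2j\beta}$. ∎

### A.4 Proofs in Section 4.2

**Proof of Theorem 4.2.**

*Lower bound.* Fix $j$ and $N$ with $\lambda:=\lambda_{j,N}(\mu)>0$. Terms with $N<2\cdot3^m$ contribute $O(1/n)$ to (3). We may therefore assume $N':=\lfloor N/(2\cdot3^m)\rfloor\ge1$.

Color the level-$j$ cubes with $3^m$ colors, so that the tripled cubes of each color have disjoint interiors. Some color carries at least $2N'$ of the $N$ largest eigenvalues. For each cube $I$ of that color, let $\chi_I$ be a rescaled smooth cutoff, equal to one on $I$ and supported inside its triple. Then

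$$\int\chi_I^2\,\Phi_I\Phi_I^\top\,d\mu\succeq G_I(\mu).$$

Diagonalizing the matrices on the left gives $2N'$ orthogonal functions in $L^2(\mu)$. Each has the form $\chi_I\langle e,\Phi_I\rangle$ with $\|e\|=1$, and each has squared norm at least $\lambda$.

Pair these functions. In the span of each pair, choose a function $\psi_k$ of norm one and mean zero. For signs $\xi_k$, set

$$f_\xi=\sqrt t\sum_{k\le N'}\xi_k\psi_k,\qquad t=c\min\Big\{2^{-2j\beta}\lambda,\ \frac1{n\sqrt{N'}}\Big\}.$$

Each original function appears with coefficient at most $\sqrt{t/\lambda}\le\sqrt c\,2^{-j\beta}$, and each cube carries boundedly many of them. For small $c$, this gives $\|f_\xi\|_{\mathcal H^\beta}\le1/2$. So $f_\xi$ is an admissible contrast, with $\Delta=N't$.

Under the null, the likelihood ratio of the uniform mixture over $\xi$ has second moment

$$\mathbb E_{\xi,\xi'}(1+t\langle\xi,\xi'\rangle)^{2n}\le\cosh(2nt)^{N'}\le e^{2n^2t^2N'}\le5/4.$$

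The total variation distance is thus at most $1/4$, and no test has both errors at most $\delta$. Hence $\Delta_n^*(\mu)\ge N't$. Taking the supremum over $j$ and $N$ proves the lower bound in (i).

*Approximation.* If $\beta<1/4$, which occurs only in (i), enlarge $J$ to $\lceil(\log_2n)/(2\beta)\rceil$. In all cases $2^{-2J\beta}\le1/n$.

Telescope the piecewise Taylor polynomials of $F$ at successive levels. This gives, uniformly,

$$F=\sum_{j\le J}\sum_{I\text{ at level }j}\mathbf 1_I\langle a_I,\Phi_I\rangle+O(2^{-J\beta}),\qquad \|a_I\|\lesssim2^{-j\beta}.$$

For any probability measure $\nu$, expand each $a_I$ in the eigenbasis of $G_I(\nu)$. Within one level the resulting functions are orthogonal in $L^2(\nu)$, and their squared norms are the eigenvalues. Cauchy–Schwarz across levels gives

$$\operatorname{dist}_{L^2(\nu)}^2(F,\mathcal U_R(\nu))\lesssim J\sum_{j\le J}2^{-2j\beta}\sum_{N>R}\lambda_{j,N}(\nu)+\frac1n. \tag{13}$$

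Write $\rho=\rho_n(\mu)$ and $R_0=\lceil(n\rho)^2\rceil$. For $N>R_0$ we have $\sqrt N/n>\rho$, so (3) forces $2^{-2j\beta}\lambda_{j,N}(\mu)\le\rho/N$. At most $C2^{jm}$ eigenvalues are nonzero at level $j$. Consequently,

$$2^{-2j\beta}\sum_{N>R_0}\lambda_{j,N}(\mu)\lesssim(j+1)\rho. \tag{14}$$

*Upper bound in (i).* Let $K$ be the kernel of the orthogonal projection onto $\mathcal U_{R_0}(\mu)$. By (13) and (14),

$$\langle f,Kf\rangle\ge\Delta-CJ^3\rho,\qquad \|K\|\le\sqrt{(J+1)R_0}\lesssim n\rho\sqrt J.$$

Lemma A.1 gives $\Delta_n^*(\mu)\lesssim J^3\rho$.

*Part (ii).* Let $R$ be the smallest grid value that is at least $R_0\wedge n$. If $R\ge n$, the empirical eigenvalues beyond $R$ vanish.

Otherwise $R\ge R_0$. By Ky Fan's principle, the sum of the eigenvalues beyond the first $R$ is a concave function of a symmetric matrix. Apply this to the block diagonal matrix of all $G_I$ at level $j$. Since $\mathbb EG_I(\widehat\mu)=G_I(\mu)$,

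$$\mathbb E\sum_{N>R}\lambda_{j,N}(\widehat\mu)\le\sum_{N>R}\lambda_{j,N}(\mu).$$

In either case, (13) and (14) give

$$\mathbb E\operatorname{dist}^2(\mathbf f,\mathcal U_R(\widehat\mu))\lesssim nJ^3\rho.$$

This space has dimension $O(Jn^2\rho^2)$, and $L\lesssim J$. Lemma A.2 gives the required power when $\Delta\ge CJ^3\rho$. The lower bound in (i) completes the proof. ∎

**Proof of (4).** At level $j$, component $k$ contributes a PSD matrix of rank $O(2^{jd_k})$ and trace $O(\pi_k)$. Components whose rank is below a small multiple of $N$ have total rank less than $N/2$. Weyl's inequality then gives

$$N\lambda_{j,N}\lesssim\max\{\pi_k:C2^{jd_k}\ge N\},$$

where an empty maximum is zero. This step uses only (C).

Conversely, by (R), component $k$ gives mass at least $c\pi_k2^{-jd_k}$ to at least $c2^{jd_k}$ cubes. The top eigenvalue of $G_I$ is at least $\mu(I)$. Together these bounds give

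$$\rho_n(\mu)\asymp\frac1n+\max_k\sup_j\min\{\pi_k2^{-2j\beta},\ 2^{jd_k/2}/n\}.$$

Optimizing over $j$ yields (4). ∎

**Proof of Proposition 4.3.** The bound on $\Delta_n^*(\mu)$ follows from Theorem 4.2(i) and the upper bound just proved.

For the lower bound, put

$$N=\lceil n^{3d/(2d+4\beta)}\rceil,\qquad \pi=n/N,\qquad a=c_0N^{-\beta/d}.$$

Since $d>4\beta$, we have $\pi\to0$. Choose $2N$ points of the cube at mutual distance at least $cN^{-1/d}$, and group them into $N$ pairs. For small $c_0$, disjoint bumps extend any values in $[-a,a]$ at these points to a function of $\mathcal H^\beta$ norm at most one.

Independently make each pair heavy, with weight $1/n$, with probability $\pi$. Otherwise make it light, with weight $1/N$. Under the null, both measures split every weight equally between its two points.

Under the alternative, each light pair receives an independent fair sign $\xi$. The first measure splits its weight in proportions $(1\pm a\xi)/2$, and the second in the reverse proportions. Heavy pairs are split equally.

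The two measures have the same total mass, which is at least one and tends to two in probability. After normalization they satisfy Assumption 2.1. Under the alternative, $\Delta\ge a^2/3$ with probability tending to one.

Observe two Poisson samples, with intensities $2n$ times the unnormalized measures. Each contains at least $n$ points with probability tending to one, so a lower bound in this experiment suffices. The data at different pairs are independent.

At one pair, let $l_k$ be the probability of being light and receiving $k$ points. Let $h_k$ be the corresponding probability for a heavy pair. Then

$$l_k\le(4\pi)^k/k!,\qquad h_k=\pi e^{-4}4^k/k!.$$

Given $k$ points at a light pair, the chi-squared divergence from the null is

$$\tfrac12\big[(1+a^2)^k+(1-a^2)^k\big]-1\le2^ka^4\,\mathbf 1\{k\ge2\}.$$

The divergence at one pair is therefore at most

$$a^4\sum_{k\ge2}2^kl_k^2/h_k\le Ca^4\pi^3.$$

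Over all pairs it is at most $\exp(Ca^4n^3/N^2)-1\le\exp(Cc_0^4)-1$. For small $c_0$, the total variation distance is below $1/4$. Since $a^2\asymp n^{-3\beta/(2\beta+d)}$, the proposition follows. ∎
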